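\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\begin{document}

\title{\textbf{Mirror images and nearly maximal superactivation for private
communication over pure-state wiretap channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pure-state wiretap channel turns a classical letter into one pure state for
the receiver Bob and another for the eavesdropper Eve. Its private capacity
is zero if Eve's state is always a copy of Bob's, and it is also zero if her
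state is always the mirror image (complex conjugate) of his. This paper asks
how much privacy the two kinds of channel provide when used together. If the
mirror channel has output dimension $d$ and the copy channel may have any
finite dimension, then the largest joint private capacity is
$\ln d-\ln\ln\ln d-1+o(1)$ nats as $d\rightarrow\infty$. Thus almost the whole
output of the mirror channel can be made private. The upper bound holds for
every transpose-antidegraded channel with a $d$-dimensional receiver, assisted
by any antidegraded channel. A position-based masking construction carries
the effect over to ordinary quantum channels, for which Eve holds the entire
environment, at the price of much larger dimensions. It also gives, for every
$\delta>0$, a channel with zero private capacity and classical capacity at
most $\delta$, whose joint private capacity with a sufficiently large $50\%$
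erasure channel is at least $1/\delta$.
\end{abstract}

\section{Introduction}

A wiretap channel connects a sender Alice to a receiver Bob and an
eavesdropper Eve, and its private capacity is the largest rate at which Alice
can reach Bob reliably while Eve learns nothing \cite{W75,CK78}. The coding
theorem was extended to quantum outputs in \cite{D05,CWY04}. Wilde \cite{W17}
later derived one-shot and second-order achievable rates for classical-input
quantum-output (cq) wiretap channels. He singled out the \textit{pure-state}
cq wiretap channel
\begin{equation}
x\rightarrow|\psi^{x}\rangle\langle\psi^{x}|_{B}\otimes
|\varphi^{x}\rangle\langle\varphi^{x}|_{E},\label{eq:pure}
\end{equation}
which includes phase-shift keying over a pure-loss bosonic channel. For this
model, the first-order term of his bound is the entropy difference
\begin{equation}
H(\rho_{B})-H(\rho_{E}),\label{eq:ent-diff}
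\end{equation}
where $\rho_{B}$ and $\rho_{E}$ are the average output states. The
second-order term is likewise a function of their spectra alone
\cite[Section~4.3.1]{W17}.

Complex conjugation does not change a spectrum. So these formulas cannot tell
apart the following two channels:
\begin{align}
\text{copy channel:}\qquad & x\rightarrow|\psi^{x}\rangle_{B}\otimes
|\psi^{x}\rangle_{E},\label{eq:copy}\\
\text{mirror channel:}\qquad & x\rightarrow|\psi^{x}\rangle_{B}\otimes
|\bar{\psi}^{x}\rangle_{E}.\label{eq:mirror}
\end{align}
Both have zero private capacity. Is a mirror image then as good as a copy for
an eavesdropper? More precisely, how much privacy can Alice extract from a
mirror channel if she may also send public signals, of which Bob and Eve get
identical copies?

The main result of this paper answers the question up to a vanishing additive
error. For mirror channels of output dimension $d$ and copy channels of
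arbitrary finite dimension, the supremum of the joint private capacity is
\begin{equation}
\ln d-\ln\ln\ln d-1+o(1)\qquad\text{as }d\rightarrow\infty,\label{eq:main}
\end{equation}
in nats per use of the pair. If Eve received nothing at all from the mirror
channel, the answer would be $\ln d$. To leading order, the mirror image is
therefore worthless to her. The upper bound in \eqref{eq:main} does not need
pure states or classical inputs. It holds whenever Eve can simulate the
transpose of Bob's $d$-dimensional output of the first channel and can
simulate his output of the second. I also show that the best rate of the form
\eqref{eq:ent-diff}, for the same pairs of mirror and copy channels, is
\begin{equation}
\ln d-\ln\ln d-1+o(1).\label{eq:main-H}
\end{equation}
Hence random preprocessing of the input improves on the entropy difference by
an unbounded amount.

Two useless channels that become useful together are said to superactivate.
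Smith and Yard discovered this effect for the quantum capacity \cite{SY08}.
Private capacity was shown to be nonadditive in \cite{LWZG09,SS09}. In
\cite{SS09}, a channel with classical capacity at most two bits has an
arbitrarily large joint private capacity with an erasure channel, but its own
private capacity is not shown to vanish. The private information of cq wiretap
channels is also nonadditive \cite{TBR20,HS26}. Superactivation of private
capacity was established only recently, by Zhu and Wang \cite{ZW26}, whose
paper is the closest to this one; see also \cite{UHE26}, and \cite{Sep26} for
separable inputs. Zhu and Wang pair an erasure channel with a four-level
channel whose environment can simulate the transpose of the output, in the
sense of \cite{BDHM10}, and they obtain about $1.9\times10^{-4}$ private bits
per use. The idea of pairing these two kinds of simulation for this purpose is
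theirs. Taking tensor powers of a fixed example increases its rate but not the
ratio of that rate to $\ln d$. To my knowledge, \eqref{eq:main} is the first
result in which this ratio approaches one, and the first with a matching upper
bound.

The channels of \cite{ZW26} give Eve the entire environment, whereas in
\eqref{eq:mirror} no party receives the letter $x$ itself. The second result
of this paper removes that difference, though not with the same output
dimension. I construct ordinary quantum channels with zero private capacity
and classical capacity at most $\ln d+o(1)$ that achieve \eqref{eq:main}
together with a self-complementary channel, using unentangled inputs. With
entangled inputs the construction gives more. For every $\delta>0$, there are
a finite-dimensional channel $\mathcal{M}$ and a $50\%$ erasure channel
$\mathcal{E}$ such that
\begin{equation}
P(\mathcal{M})=P(\mathcal{E})=0,\qquad C(\mathcal{M})\leq\delta,\qquad
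P(\mathcal{M}\otimes\mathcal{E})\geq1/\delta,\label{eq:main-2}
\end{equation}
where $P$ and $C$ denote the private and classical capacities.

The coding scheme starts from an observation of Gisin and Popescu \cite{GP99}:
parallel and antiparallel spins carry different amounts of information (see
\cite{CI01} for coherent states). Suppose that Alice sends a random $\psi$
through the mirror channel and $k$ copies of $\bar{\psi}$ through the copy
channel, with $1\ll k\ll d$. All of Eve's systems lie in a symmetric subspace,
so her mirror image adds only about $\ln(d/k)$ to her entropy. Bob's system
has no such constraint and adds about $(1-k/d)\ln d$ to his. Choosing
$k\approx d/\ln d$ gives \eqref{eq:main-H}. To reach \eqref{eq:main}, Alice
also sends copies of $\psi$ through the copy channel, encrypted with a quantum
one-time pad, and uses the key of that pad as her signal. The upper bounds
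come from the fact that partial transposition preserves the conditional
collision entropy, which restricts how differently it can treat Bob's and
Eve's von Neumann entropies.

Section~\ref{sec:prelim} collects definitions and two lemmas.
Section~\ref{sec:mirror} proves \eqref{eq:main} and \eqref{eq:main-H} and ends
with an example based on phase-shift keying. Section~\ref{sec:env} develops
position-based masking and proves \eqref{eq:main-2}. Section~\ref{sec:concl}
lists some open questions.

\section{Preliminaries\label{sec:prelim}}

All alphabets are finite, all Hilbert spaces are finite-dimensional, and
logarithms are natural. I write $\psi\equiv|\psi\rangle\langle\psi|$, $\pi_{B}$
for the maximally mixed state, $h$ for the binary entropy, and $X_{+}$ for the
positive part of a Hermitian operator. The map $T$ is transposition in a fixed
basis, so that $T(\psi)=\bar{\psi}$. Conjugating a system $S$ by a uniformly
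random Heisenberg--Weyl unitary $W_{u}$ takes any state $\rho_{RS}$ to
$\rho_{R}\otimes\pi_{S}$.

\bigskip

\textbf{Wiretap channels and capacities.} A wiretap channel $\mathcal{W}$ is a
quantum channel from $A$ to $BE$, with marginals $\mathcal{W}_{B}$ and
$\mathcal{W}_{E}$. A cq wiretap channel is one that begins by measuring its
input in a fixed basis. The private capacity is \cite{D05,CWY04}
\begin{equation}
P(\mathcal{W})=\sup_{n}\frac{1}{n}\sup\left[I(U;B^{n})-I(U;E^{n})\right],
\label{eq:P}
\end{equation}
where the inner supremum is over finite ensembles of states of $A^{n}$,
labeled by $U$. For the channel in \eqref{eq:pure}, the choice $U=X$ gives
\eqref{eq:ent-diff}. An \textit{ordinary} channel from $A$ to $B$ is regarded
as the wiretap channel given by its isometric extension. Its classical
capacity $C$ is given by \eqref{eq:P} without the second term.

Call $\mathcal{W}$ \textit{antidegraded} if
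$\mathcal{W}_{B}=\mathcal{D}\circ\mathcal{W}_{E}$ for some channel
$\mathcal{D}$, and \textit{transpose-antidegraded} if
$T\circ\mathcal{W}_{B}=\mathcal{D}\circ\mathcal{W}_{E}$ for some channel
$\mathcal{D}$. In both cases $P(\mathcal{W})=0$, by data processing and
because transposing all of $B^{n}$ preserves entropies. Copy channels are of
the first kind and mirror channels of the second.

\bigskip

\textbf{Continuity bounds.} If two states of $UB$ have the same marginal on
$U$ and satisfy $\frac{1}{2}\Vert\rho-\sigma\Vert_{1}\leq\varepsilon\leq1$,
then \cite{Win16}
\begin{equation}
|I(U;B)_{\rho}-I(U;B)_{\sigma}|\leq2\varepsilon\ln\dim U+(1+\varepsilon)\,
h(\varepsilon/(1+\varepsilon)).\label{eq:AFW}
\end{equation}
This bound does not involve the dimension of $B$. If two channels with output
$B$ satisfy $\Vert\mathcal{M}-\mathcal{N}\Vert_{\diamond}\leq\varepsilon\leq
1/2$, then \cite{LS09}
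\begin{equation}
|C(\mathcal{M})-C(\mathcal{N})|\leq8\varepsilon\ln\dim B+4h(\varepsilon).
\label{eq:LS}
\end{equation}

\bigskip

\textbf{Integral formula for the relative entropy.} Frenkel's formula
\cite{F23}, in the form given in \cite{HT24}, states that for positive
definite states $\alpha$ and $\beta$,
\begin{equation}
D(\alpha\Vert\beta)=\int_{1}^{\infty}\left[\frac{1}{\gamma}
\Tr\{(\alpha-\gamma\beta)_{+}\}+\frac{1}{\gamma^{2}}
\Tr\{(\beta-\gamma\alpha)_{+}\}\right]d\gamma.\label{eq:frenkel}
\end{equation}
Neither term of the integrand increases under a partial trace, because
$\Tr\{X_{+}\}=\max_{0\leq\Lambda\leq I}\Tr\{\Lambda X\}$.

\bigskip

\textbf{Collision probability.} For a positive definite state $\rho_{BR}$,
define
\begin{equation}
q(B|R)_{\rho}\equiv\big\Vert\rho_{R}^{-1/4}\rho_{BR}\rho_{R}^{-1/4}
\big\Vert_{2}^{2}.\label{eq:q}
\end{equation}
The partial transpose $T_{B}$ preserves $\rho_{R}$ and the Hilbert--Schmidt
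norm, and it commutes with multiplication by operators on $R$. So
$q(B|R)$ is invariant under $T_{B}$.

\begin{lemma}\label{lem:q}
Let $\rho_{BR}$ be a positive definite state with $T_{B}(\rho_{BR})\geq0$. Put
$d=\dim B\geq2$ and $q=q(B|R)_{\rho}$. Then $q\leq1$, and for all $\lambda>0$,
\begin{gather}
\ln(1/q)\leq H(B|R)_{\rho}\leq\ln d-q\ln d+h(q),\label{eq:q-ent}\\
q-\lambda\leq\Tr\{(\rho_{BR}-\lambda I_{B}\otimes\rho_{R})_{+}\}\leq
\frac{q}{4\lambda}.\label{eq:q-tail}
\end{gather}
\end{lemma}

\begin{proof}
Let $\tau=I_{B}\otimes\rho_{R}$. The map $X\mapsto\Tr\{X\}I-T(X)$ is
completely positive. Applying it to system $B$ of $T_{B}(\rho_{BR})$ gives the
reduction criterion $\rho_{BR}\leq\tau$ \cite{HH99}. Hence
$\Lambda=\tau^{-1/2}\rho_{BR}\tau^{-1/2}$ satisfies
\begin{equation}
0\leq\Lambda\leq I,\qquad\Tr\{\Lambda\rho_{BR}\}=q,\qquad\Tr\{\Lambda\tau\}=1.
\end{equation}
This proves $q\leq1$ and the lower bound in \eqref{eq:q-tail}. Data processing
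under the measurement $\{\Lambda,I-\Lambda\}$ gives
\begin{equation}
\ln d-H(B|R)_{\rho}=D(\rho_{BR}\Vert\tau/d)\geq q\ln(qd)+(1-q)\ln
\frac{1-q}{1-1/d}\geq q\ln d-h(q).
\end{equation}
The lower bound in \eqref{eq:q-ent} says that $D(\rho_{BR}\Vert\tau)$ does not
exceed the sandwiched R\'{e}nyi divergence of order two, which equals $\ln q$
\cite{MDSFT13}. Finally, for any projection $\Pi$, the Cauchy--Schwarz
inequality gives
\begin{equation}
\Tr\{\Pi\rho_{BR}\}\leq\sqrt{q}\,\Vert\tau^{1/4}\Pi\tau^{1/4}\Vert_{2}
\leq\sqrt{q\Tr\{\Pi\tau\}}.
\end{equation}
The upper bound in \eqref{eq:q-tail} follows because
$\sqrt{qs}-\lambda s\leq q/(4\lambda)$ for all $s\geq0$.
\end{proof}

\bigskip

\textbf{Copies of a state and of its mirror image.} Let $d\geq2$, and let
$\Sym^{m}$ denote the symmetric subspace of $(\mathbb{C}^{d})^{\otimes m}$. Its
dimension is $d_{m}=\binom{d+m-1}{m}$, and $\int\psi^{\otimes m}d\psi$ is the
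maximally mixed state on it, where $d\psi$ is the unitarily invariant
probability measure \cite{H13}. The next lemma follows from standard
calculations with this subspace, which are given in
Appendix~\ref{app:spectrum}.

\begin{lemma}\label{lem:spectrum}
Let $\omega_{RS}=\int\bar{\psi}_{R}^{\otimes m}\otimes\psi_{S}^{\otimes l}\,
d\psi$. If $l=1$ and $m\geq0$, then
\begin{equation}
H(S|R)_{\omega}=\frac{d-1}{d+m-1}\ln(d+m).\label{eq:anti}
\end{equation}
If $1\leq m,l\leq d$, then
\begin{equation}
I(R;S)_{\omega}\leq\frac{ml}{d}\ln\frac{3ed^{2}}{ml}.\label{eq:MI}
\end{equation}
\end{lemma}

\section{Private communication over a mirror channel\label{sec:mirror}}

\subsection{Definition of the assisted private capacities}

Let $P_{d}$ be the supremum of $P(\mathcal{W}\otimes\mathcal{A})$ over all
transpose-antidegraded wiretap channels $\mathcal{W}$ with $\dim B=d$ and all
antidegraded wiretap channels $\mathcal{A}$. Let $P_{d}^{\operatorname{pure}}$
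be the same supremum with $\mathcal{W}$ a mirror channel and $\mathcal{A}$ a
copy channel. The two channels have separate inputs, which Alice may
correlate, and the dimension of $\mathcal{A}$ is unrestricted.

Let $H_{d}$ be the best rate that \eqref{eq:ent-diff} gives for the latter
pairs. That is, $H_{d}$ is the supremum of $1/n$ times the difference between
Bob's and Eve's total output entropies, over these pairs, over the number $n$
of uses, and over input distributions. Then
$H_{d}\leq P_{d}^{\operatorname{pure}}\leq P_{d}$. Throughout this section,
\begin{equation}
L_{1}\equiv\ln d,\qquad L_{2}\equiv\ln\ln d,\qquad L_{3}\equiv\ln\ln\ln d.
\end{equation}

\begin{theorem}\label{thm:main}
As $d\rightarrow\infty$, both $P_{d}^{\operatorname{pure}}$ and $P_{d}$ are
\begin{equation}
L_{1}-L_{3}-1+O(L_{3}/L_{2}),
\end{equation}
while
\begin{equation}
H_{d}=L_{1}-L_{2}-1+O(L_{2}^{2}/L_{1}).
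\end{equation}
The lower bounds are attained with $n=1$.
\end{theorem}

\subsection{Lower bounds on the assisted private capacities\label{sec:lower}}

Fix integers $k\geq0$ and $l\geq1$, and consider the state
\begin{equation}
\omega_{BERS}=\int\psi_{B}\otimes\bar{\psi}_{E}\otimes
\bar{\psi}_{R}^{\otimes k}\otimes\psi_{S}^{\otimes l}\,d\psi,\label{eq:omega}
\end{equation}
where $R=\Sym^{k}$ and $S=\Sym^{l}$. By Carath\'{e}odory's theorem, the
integral equals an average over a finite ensemble $\{p_{X}(x),\psi^{x}\}$.
These vectors define the mirror channel. Only the marginal states of Bob and
Eve enter \eqref{eq:P}, so I use the same labels for their two outputs of the
copy channel.

In the first scheme, Alice draws $x$ from $p_{X}$ and sends it through both
channels, and the copy channel delivers $(\bar{\psi}^{x})_{R}^{\otimes k}$.
The state $\omega_{ER}$ is maximally mixed on $\Sym^{k+1}$, so
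\begin{equation}
H(E|R)_{\omega}=\ln\frac{d_{k+1}}{d_{k}}=\ln\frac{d+k}{k+1}.\label{eq:para}
\end{equation}
Subtracting this from \eqref{eq:anti}, we obtain
\begin{equation}
H_{d}\geq H(B|R)_{\omega}-H(E|R)_{\omega}
=\ln(k+1)-\frac{k}{d+k-1}\ln(d+k).\label{eq:scheme-1}
\end{equation}
Take $d\geq3$ and $k=\lfloor d/L_{1}\rfloor$. The first term is at least
$L_{1}-L_{2}$, and the subtracted term is at most
$(k/d)\ln(2d)\leq1+(\ln2)/L_{1}$. This proves the lower bound on $H_{d}$.

\begin{remark}
The effect is already sizable for qubits. With $d=2$, the rate in
\eqref{eq:scheme-1} exceeds $0.2$ bits for $k=1$ and $0.25$ bits for $k=3$.
\end{remark}

In the second scheme, the letters of the copy channel are pairs $(x,u)$, where
$u$ labels a Heisenberg--Weyl unitary on $S$. The channel delivers the vector
\begin{equation}
|\bar{\psi}^{x}\rangle_{R}^{\otimes k}\otimes
W_{u}|\psi^{x}\rangle_{S}^{\otimes l}
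\end{equation}
to each party. Alice takes $U$ to be uniform and draws $X$ independently from
$p_{X}$ as local randomness. Given $U$, Bob's state is unitarily equivalent to
$\omega_{BRS}$. Averaged over $U$, it is $\omega_{BR}\otimes\pi_{S}$. The same
holds for Eve with $E$ in place of $B$. Therefore
\begin{align}
I(U;BRS)-I(U;ERS)&=H(BR)_{\omega}-H(BRS)_{\omega}-H(ER)_{\omega}
+H(ERS)_{\omega}\nonumber\\
&=H(B|R)_{\omega}-H(B|RS)_{\omega}-I(E;S|R)_{\omega}.\label{eq:scheme-2}
\end{align}

Fix $1\leq m,l\leq d$. We choose $k$ so that the last term is small. Let
$E_{1},\ldots,E_{m}$ hold $m$ copies of $\bar{\psi}$. By the chain rule,
\begin{equation}
I(E_{1}\cdots E_{m};S)=\sum_{k=0}^{m-1}I(E_{k+1};S|E_{1}\cdots E_{k}).
\end{equation}
The $k$th summand is $I(E;S|R)_{\omega}$ for that value of $k$. So by
\eqref{eq:MI}, there is a $k<m$ for which
\begin{equation}
I(E;S|R)_{\omega}\leq\frac{l}{d}\ln\frac{3ed^{2}}{ml}.
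\end{equation}
For this $k$, \eqref{eq:anti} gives $H(B|R)_{\omega}\geq(1-m/d)\ln d$. Strong
subadditivity and the calculation in \eqref{eq:para} give
\begin{equation}
H(B|RS)_{\omega}\leq H(B|S)_{\omega}=\ln\frac{d+l}{l+1}\leq
\ln\left(1+\frac{d}{l}\right).
\end{equation}
Inserting the three estimates into \eqref{eq:scheme-2}, we arrive at the
following bound for all $1\leq m,l\leq d$:
\begin{equation}
P_{d}^{\operatorname{pure}}\geq\ln d-\frac{m}{d}\ln d-
\ln\left(1+\frac{d}{l}\right)-\frac{l}{d}\ln\frac{3ed^{2}}{ml}.
\label{eq:lower}
\end{equation}
For large $d$, take $m=\lceil d/(L_{1}L_{2})\rceil$ and
$l=\lceil d/L_{2}\rceil$. The three subtracted terms are then at most
\begin{equation}
\frac{1}{L_{2}}+\frac{L_{1}}{d},\qquad L_{3}+\frac{1}{L_{2}},\qquad
\left(\frac{1}{L_{2}}+\frac{1}{d}\right)\left(L_{2}+2L_{3}+\ln(3e)\right),
\end{equation}
respectively. Their sum is $L_{3}+1+O(L_{3}/L_{2})$, which proves the lower
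bound on $P_{d}^{\operatorname{pure}}$.

\subsection{Upper bounds on the assisted private capacities}

The upper bounds rest on two entropy inequalities for the partial transpose.

\begin{proposition}\label{prop:PT}
Suppose that $\rho_{UBR}$ and $\sigma_{UBR}=T_{B}(\rho_{UBR})$ are both states,
and that $d=\dim B$ is larger than an absolute constant. Then
\begin{align}
H(B|R)_{\rho}-H(B|R)_{\sigma}&\leq L_{1}-L_{2}-1+O(L_{2}^{2}/L_{1}),
\label{eq:PT-1}\\
I(U;B|R)_{\rho}-I(U;B|R)_{\sigma}&\leq L_{1}-L_{3}-1+O(L_{3}/L_{2}).
\label{eq:PT-2}
\end{align}
The implied constants are absolute; in particular, they do not depend on the
dimensions of $U$ and $R$.
\end{proposition}

\begin{proof}
By mixing in a small amount of the maximally mixed state and using continuity,
we may assume that $\rho$ and $\sigma$ are positive definite. They have the
same values of
\begin{equation}
q\equiv q(B|R),\qquad q^{\prime}\equiv q(B|UR),
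\end{equation}
and Lemma~\ref{lem:q} applies to both states with either conditioning system.
I use twice the elementary inequality
\begin{equation}
st+\ln(1/t)\geq1+\ln s\qquad(s,t>0).\label{eq:elem}
\end{equation}

Write the left-hand side of \eqref{eq:PT-1} as $L_{1}-\Delta_{1}$. By
\eqref{eq:q-ent},
\begin{equation}
\Delta_{1}\geq qL_{1}-h(q)+\ln(1/q).\label{eq:Delta-1}
\end{equation}
There is nothing to prove unless $\Delta_{1}\leq L_{2}+1$. In that case
\eqref{eq:Delta-1} forces $q\leq(L_{2}+2)/L_{1}$, so that
$h(q)=O(L_{2}^{2}/L_{1})$. Then \eqref{eq:elem} and \eqref{eq:Delta-1} give
$\Delta_{1}\geq1+L_{2}-O(L_{2}^{2}/L_{1})$, which is \eqref{eq:PT-1}.

Next, write the left-hand side of \eqref{eq:PT-2} as $L_{1}-\Delta_{2}$, so
that
\begin{equation}
\Delta_{2}=\left[L_{1}-H(B|R)_{\rho}\right]+H(B|UR)_{\rho}+I(U;B|R)_{\sigma}.
\label{eq:Delta-2}
\end{equation}
All three terms are nonnegative. By \eqref{eq:q-ent}, the first is at least
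$qL_{1}-\ln2$ and the second is at least $\ln(1/q^{\prime})$. To bound the
third, note that
\begin{equation}
I(U;B|R)_{\sigma}=D(\sigma_{UBR}\Vert\pi_{B}\otimes\sigma_{UR})
-D(\sigma_{BR}\Vert\pi_{B}\otimes\sigma_{R}).
\end{equation}
Apply \eqref{eq:frenkel} to both relative entropies. Each of the two terms of
the integrand contributes a nonnegative difference for every $\gamma$. So we
may drop the second term and restrict the range of integration of the first.
Substituting $\lambda=\gamma/d$ and using \eqref{eq:q-tail}, we find for all
$1/d\leq a\leq b$ that
\begin{align}
I(U;B|R)_{\sigma}&\geq\int_{a}^{b}\big[
\Tr\{(\sigma_{UBR}-\lambda I_{B}\otimes\sigma_{UR})_{+}\}
-\Tr\{(\sigma_{BR}-\lambda I_{B}\otimes\sigma_{R})_{+}\}\big]
\frac{d\lambda}{\lambda}\nonumber\\
&\geq\int_{a}^{b}\left[q^{\prime}-\lambda-\frac{q}{4\lambda}\right]
\frac{d\lambda}{\lambda}
\;\geq\;q^{\prime}\ln\frac{b}{a}-b-\frac{q}{4a}.\label{eq:leak}
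\end{align}

There is nothing to prove unless $\Delta_{2}\leq L_{3}+1$. In that case the
first term of \eqref{eq:Delta-2} forces
$q\leq(L_{3}+2)/L_{1}\leq L_{2}/L_{1}$. Take $a=L_{2}^{2}/L_{1}$ and
$b=1/L_{2}$, which satisfy $1/d\leq a<b$ for large $d$. Then
$\ln(b/a)=L_{2}-3L_{3}$ and $b+q/(4a)\leq2/L_{2}$. By \eqref{eq:Delta-2},
\eqref{eq:leak}, and \eqref{eq:elem},
\begin{equation}
\Delta_{2}\geq\ln\frac{1}{q^{\prime}}+q^{\prime}(L_{2}-3L_{3})-\frac{2}{L_{2}}
\geq1+\ln(L_{2}-3L_{3})-\frac{2}{L_{2}}=1+L_{3}-O(L_{3}/L_{2}).
\end{equation}
This is \eqref{eq:PT-2}.
\end{proof}

We pass to $n$ channel uses by changing one output at a time, as is customary
for capacities with symmetric assistance (cf.\ \cite{S08}). Let $\mathcal{W}$
and $\mathcal{A}$ be as in the definition of $P_{d}$. Let $\theta$ be the
joint state of $U$ and the inputs to $n$ uses of the pair; these inputs may be
entangled. For $0\leq j\leq n$, define
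\begin{equation}
\rho^{(j)}=\left[(T\circ\mathcal{W}_{B})^{\otimes j}\otimes
\mathcal{W}_{B}^{\otimes(n-j)}\otimes\mathcal{A}_{B}^{\otimes n}\right]
(\theta).
\end{equation}
Each $\rho^{(j)}$ is a state, because
$T\circ\mathcal{W}_{B}=\mathcal{D}\circ\mathcal{W}_{E}$ is a channel. Bob's
joint state with $U$ is $\rho^{(0)}$, and Eve can turn hers into $\rho^{(n)}$
by local processing. Moreover, $\rho^{(j)}=T_{B_{j}}(\rho^{(j-1)})$. Let
$R_{j}$ consist of all output systems other than $B_{j}$. The states
$\rho^{(j-1)}$ and $\rho^{(j)}$ agree on $UR_{j}$, so Bob's information about
$U$ exceeds Eve's by at most
\begin{equation}
\sum_{j=1}^{n}\left[I(U;B_{j}|R_{j})_{\rho^{(j-1)}}
-I(U;B_{j}|R_{j})_{\rho^{(j)}}\right].
\end{equation}
Now \eqref{eq:PT-2} and \eqref{eq:P} give the upper bound on $P_{d}$. For a
mirror channel and a copy channel, Eve's state is exactly $\rho^{(n)}$. The
same telescoping sum for the output entropies, together with \eqref{eq:PT-1},
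gives the upper bound on $H_{d}$. This completes the proof of
Theorem~\ref{thm:main}.

\subsection{Example: Phase-shift keying and the pure-loss bosonic channel}

With coherent-state inputs, the pure-loss channel of transmissivity $1/2$ is a
copy channel. Let us pair it with a source that gives Bob and Eve weak pulses
of opposite phase. For $M$-ary phase-shift keying, put $\zeta=e^{2\pi i/M}$
and let $x\in\mathbb{Z}_{M}$ be uniform. Alice sends $x$ through both of the
channels
\begin{equation}
x\rightarrow|\sqrt{\bar{n}}\,\zeta^{x}\rangle_{B}\otimes
|\sqrt{\bar{n}}\,\zeta^{-x}\rangle_{E},\qquad
x\rightarrow|\sqrt{\mu}\,\zeta^{-x}\rangle\otimes|\sqrt{\mu}\,\zeta^{-x}\rangle.
\end{equation}
Let $N_{\bar{n}}$ and $N_{\mu}$ be independent Poisson random variables with
means $\bar{n}$ and $\mu$, and let $p^{\pm}$ be the distribution of
$N_{\mu}\pm N_{\bar{n}}$ modulo $M$. Averaging over $x$ dephases Eve's state
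with respect to the sum of her photon numbers modulo $M$, and Bob's with
respect to the difference. So their spectra are $p^{+}$ and $p^{-}$, and
\eqref{eq:ent-diff} equals $H(p^{-})-H(p^{+})$. This vanishes for the binary
constellation considered in \cite{W17}.

Now fix $M\geq3$, set $\mu=\bar{n}^{1/(M-1)}$, and let $\bar{n}\rightarrow0$.
If $p$ is the distribution of $N_{\mu}$ modulo $M$, then
\begin{equation}
p_{j}^{\pm}-p_{j}=\bar{n}(\delta_{j,\pm1}-\delta_{j,0})+O(\bar{n}\mu),
\end{equation}
with indices taken modulo $M$. For $0\leq j<M$, we have
$p_{j}=\Theta(\mu^{j})$. The same is true of $p_{j}^{\pm}$, because
$\bar{n}\leq\mu^{j}$ and $p_{j}^{\pm}\geq e^{-\bar{n}}p_{j}$. By the mean value
theorem,
\begin{equation}
H(p^{\pm})-H(p)=\sum_{j=0}^{M-1}(p_{j}^{\pm}-p_{j})
\left[j\ln(1/\mu)+O(1)\right].
\end{equation}
The leading term comes from $j=1$ for Eve and from $j=M-1$ for Bob. The
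private rate is therefore
\begin{equation}
H(p^{-})-H(p^{+})=\frac{M-2}{M-1}\,\bar{n}\ln\frac{1}{\bar{n}}+O(\bar{n}).
\end{equation}
A mode with mean photon number $\bar{n}$ has entropy at most
$\bar{n}\ln(1/\bar{n})+O(\bar{n})$. So in this limit, four phases already give
a private rate equal to two thirds of what Bob's weak pulse could carry with
no eavesdropper.

\section{Private communication when Eve holds the environment\label{sec:env}}

This section concerns ordinary quantum channels, and its goal is the following
theorem.

\begin{theorem}\label{thm:env}
\begin{enumerate}
\item[(a)] There are ordinary channels $\mathcal{M}_{d}$ and $\mathcal{S}_{d}$
with $P(\mathcal{M}_{d})=P(\mathcal{S}_{d})=0$ such that, as
$d\rightarrow\infty$,
\begin{equation}
C(\mathcal{M}_{d})\leq\ln d+o(1),\qquad
P(\mathcal{M}_{d}\otimes\mathcal{S}_{d})\geq\ln d-\ln\ln\ln d-1-o(1).
\end{equation}
This rate is achieved with inputs that are separable across the two channels.
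The output dimension of $\mathcal{M}_{d}$ is finite but much larger than $d$.

\item[(b)] For every $\delta>0$, there are a finite-dimensional ordinary
channel $\mathcal{M}$ and a finite-dimensional $50\%$ erasure channel
$\mathcal{E}$ satisfying \eqref{eq:main-2}.
\end{enumerate}
\end{theorem}

\subsection{Position-based masking}

To realize a cq wiretap channel by an isometry, we must store the letter $x$
jointly with Bob and Eve so that neither can read it. We must also make sure
that superpositions of letters give Alice no private capacity. For the first
purpose, I encode $x$ as the position of the one register of Eve's that is
correlated with Bob's, as in position-based coding \cite{AJW17,W17}. For the
second, I insert Fourier phases, which make the coherences between letters
small after transposition. This device, including the use of classical noise
to absorb what remains, is adapted from the bound entangled private states of
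\cite{HPHH08}.

Fix integers $r>N\geq2$, and put $r^{\prime}=r-N+1$ and $\zeta=e^{2\pi i/r}$.
Let $t=(t_{1},\ldots,t_{N})$ range over tuples of \textit{distinct} elements of
$\mathbb{Z}_{r}$, and write $t_{-x}=(t_{y})_{y\neq x}$. System $A^{\prime}$ has
the orthonormal basis $\{|x,a\rangle\}$, where $1\leq x\leq N$ and
$a=(a_{y})_{y\neq x}$ has distinct entries in $\mathbb{Z}_{r}$. System
$B^{\prime}$ is $\mathbb{C}^{r}$, and system $E^{\prime}$ has the orthonormal
basis $\{|t\rangle\}$. Define
\begin{equation}
V_{x}=\frac{1}{\sqrt{r^{\prime}}}\sum_{t}\zeta^{f_{x}(t)}\,
|t_{x}\rangle_{B^{\prime}}|t\rangle_{E^{\prime}}\langle x,t_{-x}|_{A^{\prime}},
\qquad f_{x}(t)=t_{x}\sum_{y<x}t_{y}.\label{eq:Vx}
\end{equation}
Then $V_{x}^{\dag}V_{x}=\sum_{a}|x,a\rangle\langle x,a|$. For $x\neq y$, we
have $V_{y}^{\dag}V_{x}=0$ because $t_{x}\neq t_{y}$. Let $\pi^{x}$ be the
uniform mixture over $a$ of the states $|x,a\rangle$. Both marginals of its
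image are independent of $x$:
\begin{equation}
\Tr_{E^{\prime}}\{V_{x}\pi^{x}V_{x}^{\dag}\}=\pi_{B^{\prime}},\qquad
\Tr_{B^{\prime}}\{V_{x}\pi^{x}V_{x}^{\dag}\}=\pi_{E^{\prime}}.\label{eq:hide}
\end{equation}

\begin{proposition}\label{prop:mask}
Let $Y_{1},\ldots,Y_{N}$ be isometries from $A$ to $BE$, with marginal channels
$\mathcal{W}_{B}^{x}$ and $\mathcal{W}_{E}^{x}$. Suppose that a single channel
$\mathcal{D}$ satisfies
$\mathcal{D}\circ\mathcal{W}_{E}^{x}=T\circ\mathcal{W}_{B}^{x}$ for all $x$.
Define the isometry $V=\sum_{x}Y_{x}\otimes V_{x}$. Let $\mathcal{L}$ be the
channel from $AA^{\prime}$ to $BB^{\prime}$ that measures $x$ on $A^{\prime}$,
applies $\mathcal{W}_{B}^{x}$ to $A$, and appends $\pi_{B^{\prime}}$.

For all sufficiently large $r$, there is a transpose-antidegraded ordinary
channel $\mathcal{M}$ from $AA^{\prime}$ to $BB^{\prime}$, with an isometric
extension $\widetilde{V}$ whose environment contains $EE^{\prime}$ as a
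subspace, such that
\begin{equation}
\Vert\widetilde{V}-V\Vert_{\infty}=O(r^{-1/4}),\qquad
\Vert T\circ\mathcal{M}-T\circ\mathcal{L}\Vert_{\diamond}=O(r^{-1/2}),\qquad
C(\mathcal{M})\leq C(\mathcal{L})+o(1).\label{eq:mask}
\end{equation}
Here $r\rightarrow\infty$ with $Y_{1},\ldots,Y_{N}$ fixed.
\end{proposition}

\begin{proof}
Let $\mathcal{N}(X)=\Tr_{EE^{\prime}}\{VXV^{\dag}\}$, which is a double sum
over letters $x$ and $y$. Write
$T\circ\mathcal{N}=\mathcal{N}_{0}+\mathcal{N}_{1}$, where $\mathcal{N}_{0}$
collects the terms with $x=y$.

We first show that Eve can simulate $\mathcal{N}_{0}$. By \eqref{eq:Vx}, it is
the channel that measures $(x,a)$, applies $T\circ\mathcal{W}_{B}^{x}$ to $A$,
and writes on $B^{\prime}$ a uniformly random symbol not occurring in $a$. Let
Eve measure $t$ on $E^{\prime}$, apply $\mathcal{D}$ to $E$, and write down a
uniformly random symbol not occurring in $t$. For fixed $t$, the trace over
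Bob's $B^{\prime}$ removes all terms with $x\neq y$, because $t_{x}\neq t_{y}$.
For fixed $(x,a)$, the entry $t_{x}$ is uniform outside $a$, and so by symmetry
Eve's symbol is also uniform outside $a$. Her procedure therefore implements
$\mathcal{N}_{0}$ exactly.

We next bound $\mathcal{N}_{1}$. Its unnormalized Choi operator is
$J(\mathcal{N}_{1})=\sum_{x\neq y}G_{xy}\otimes F_{xy}$. Here $G_{xy}$ is the
Choi operator of $X\mapsto T(\Tr_{E}\{Y_{x}XY_{y}^{\dag}\})$, and
\begin{equation}
F_{xy}=\frac{1}{r^{\prime}}\sum_{t}\zeta^{f_{x}(t)-f_{y}(t)}\,
|x,t_{-x}\rangle\langle y,t_{-y}|_{A^{\prime}}\otimes
|t_{y}\rangle\langle t_{x}|_{B^{\prime}}.
\end{equation}
The operator $F_{xy}$ is a direct sum of blocks, one for each value of
$(t_{z})_{z\neq x,y}$. Within a block, the row is determined by $t_{y}$ and the
column by $t_{x}$. Also, $f_{x}(t)-f_{y}(t)$ equals $\pm t_{x}t_{y}$ plus a
function of $t_{x}$ and a function of $t_{y}$. Up to row and column phases,
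each block is thus $1/r^{\prime}$ times a principal submatrix of the Fourier
matrix $(\zeta^{\pm jk})_{j,k}$ with its diagonal removed. The Fourier matrix
has norm $\sqrt{r}$, and its diagonal has norm one. Hence, with
$g=\max\{1,\max_{x\neq y}\Vert G_{xy}\Vert_{\infty}\}$,
\begin{equation}
\Vert G_{xy}\otimes F_{xy}\Vert_{\infty}\leq\beta\equiv
\frac{g(\sqrt{r}+1)}{r^{\prime}}.
\end{equation}
Define the projections
\begin{equation}
Q_{xy}=I_{AB}\otimes\sum_{a}|x,a\rangle\langle x,a|_{A^{\prime}}\otimes
|a_{y}\rangle\langle a_{y}|_{B^{\prime}}.
\end{equation}
Then $G_{xy}\otimes F_{xy}=Q_{xy}(G_{xy}\otimes F_{xy})Q_{yx}$, and the
$(y,x)$ term is the adjoint of the $(x,y)$ term. The sum of these two terms is
therefore at least $-\beta(Q_{xy}+Q_{yx})$.

Let $\mathcal{Z}$ be the channel that discards $A$, measures $(x,a)$, picks
$y\neq x$ uniformly, and outputs $\pi_{B}\otimes|a_{y}\rangle\langle a_{y}|$.
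Its Choi operator is $\sum_{x\neq y}Q_{xy}$ divided by $(N-1)\dim B$. So
\begin{equation}
J(\mathcal{N}_{1})\geq-p\,J(\mathcal{Z}),\qquad
p\equiv\beta(N-1)\dim B=O(r^{-1/2}).
\end{equation}
Take $r$ so large that $p<1/2$. Then
\begin{equation}
\mathcal{F}\equiv\mathcal{Z}+\frac{1-2p}{p}\mathcal{N}_{1}
\end{equation}
is completely positive. It is also trace preserving, since $\mathcal{N}_{1}$ is
a difference of trace-preserving maps.

Let $\mathcal{C}$ be the channel that replaces its input by a fixed standard
basis state of $BB^{\prime}$, and define
\begin{equation}
\mathcal{M}=(1-2p)\mathcal{N}+p\mathcal{Z}+p\mathcal{C},\qquad
\widetilde{V}=\sqrt{1-2p}\,V+\sqrt{p}\,V_{\mathcal{Z}}+\sqrt{p}\,V_{\mathcal{C}}.
\end{equation}
Here $V_{\mathcal{Z}}$ and $V_{\mathcal{C}}$ are isometric extensions of
$\mathcal{Z}$ and $\mathcal{C}$, the three environments are mutually
orthogonal subspaces, and $V_{\mathcal{C}}$ hands the input to Eve intact.
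Transposition fixes the outputs of $\mathcal{Z}$ and $\mathcal{C}$, so
\begin{equation}
T\circ\mathcal{M}=(1-2p)\mathcal{N}_{0}+p\mathcal{C}+p\mathcal{F}.
\label{eq:TM}
\end{equation}
Eve simulates this channel by measuring which of the three subspaces she
holds. In the first, she implements $\mathcal{N}_{0}$ as above. In the second,
she outputs the fixed basis state. In the third, she has the input and applies
$\mathcal{F}$ to it. Thus $\mathcal{M}$ is transpose-antidegraded.

It remains to check \eqref{eq:mask}. The definition of $\widetilde{V}$ gives
$\Vert\widetilde{V}-V\Vert_{\infty}=O(\sqrt{p})$. By \eqref{eq:TM}, we have
$\Vert T\circ\mathcal{M}-\mathcal{N}_{0}\Vert_{\diamond}\leq4p$, and the
description of $\mathcal{N}_{0}$ gives
$\Vert\mathcal{N}_{0}-T\circ\mathcal{L}\Vert_{\diamond}\leq2(N-1)/r$. Finally,
$T\circ\mathcal{M}$ and $T\circ\mathcal{L}$ are channels with the same
classical capacities as $\mathcal{M}$ and $\mathcal{L}$. Their output
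dimension is $r\dim B$, so by \eqref{eq:LS} these capacities differ by
$O(r^{-1/2}\ln r)$.
\end{proof}

In the applications below, the alphabet of $U$ is fixed before $r$ is chosen.
By \eqref{eq:AFW} and \eqref{eq:mask}, mutual informations with $U$ can then be
computed with $V$ in place of $\widetilde{V}$, with an error that vanishes as
$r\rightarrow\infty$.

\subsection{Superactivation with unentangled inputs}

To prove Theorem~\ref{thm:env}(a), fix a large $d$ and take the second scheme
of Section~\ref{sec:lower}. Apply Proposition~\ref{prop:mask} with $A$ trivial,
$Y_{x}=|\psi^{x}\rangle_{B}|\bar{\psi}^{x}\rangle_{E}$, and $\mathcal{D}$ the
identity, and call the resulting channel $\mathcal{M}_{d}$. Then
$P(\mathcal{M}_{d})=0$ and $C(\mathcal{L})\leq\ln d$.

Let $\mathcal{H}$ be the output space of the copy channel in that scheme. Let
$\mathcal{S}_{d}$ be the channel whose input space is the symmetric subspace of
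$\mathcal{H}\otimes\mathcal{H}$, and which gives one factor to Bob and the
other to Eve. It is self-complementary, so $P(\mathcal{S}_{d})=0$. On inputs
of the form $|\phi\rangle|\phi\rangle$, it acts as the copy channel.

Alice sends $\pi^{x}$ into $\mathcal{M}_{d}$ in place of the letter $x$. Under
$V$, by \eqref{eq:hide}, Bob receives $\psi^{x}\otimes\pi_{B^{\prime}}$ and Eve
receives $\bar{\psi}^{x}\otimes\pi_{E^{\prime}}$. So as $r\rightarrow\infty$,
the difference of their informations converges to \eqref{eq:scheme-2}.
Choosing $r$ large enough for each $d$ proves part (a).

\begin{remark}
With separable inputs, no antidegraded helper can raise the private rate above
$C(\mathcal{M})$, so part (a) is optimal to leading order among such schemes.
Indeed, let $X$ record $U$ together with the term in a product decomposition
of the input, and let $R$ be Bob's output of the helper. Since Eve can
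simulate $R$, Bob's advantage is at most
$I(U;B^{n}|R)\leq I(X;B^{n}|R)\leq I(X;B^{n})\leq nC(\mathcal{M})$. The middle
inequality holds because $B^{n}$ and $R$ are in a product state given $X$.
\end{remark}

\subsection{Superactivation with vanishing classical capacity}

To prove Theorem~\ref{thm:env}(b), we use the mask twice. The first use gives a
channel that carries much information when Bob has a reference system,
although its transpose is almost constant. The second use hides from Eve
everything except that transpose. Fix $N\geq2$ with
$\frac{1}{2}\ln N>1/\delta$.

First apply Proposition~\ref{prop:mask} with $A$, $B$, and $E$ all trivial.
Call the resulting channel $\mathcal{M}_{1}$, with input $A_{1}$ and output
$B_{1}$. In this case $\mathcal{L}$ is a constant channel, so
$C(\mathcal{M}_{1})\rightarrow0$ as $r\rightarrow\infty$. Let $R$ be a copy of
$A_{1}$, let $U$ be uniform on $\mathbb{Z}_{N}$, and consider the inputs
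\begin{equation}
|\Psi^{u}\rangle=\frac{1}{\sqrt{\dim A_{1}}}\sum_{x,a}e^{2\pi iux/N}
|x,a\rangle_{R}|x,a\rangle_{A_{1}}.
\end{equation}
Let $\rho_{UB_{1}R}$ and $\sigma_{UB_{1}R}$ be the outputs of this ensemble
under $\mathcal{M}_{1}$ and $T\circ\mathcal{M}_{1}$, respectively. Under $V$,
the state of $RB_{1}$ given $u$ is the uniform mixture over $t$ of the vectors
\begin{equation}
\frac{1}{\sqrt{N}}\sum_{x}e^{2\pi iux/N}\zeta^{f_{x}(t)}
|x,t_{-x}\rangle_{R}|t_{x}\rangle_{B_{1}}.
\end{equation}
These vectors are orthogonal for distinct pairs $(u,t)$. Hence
$I(U;B_{1}R)_{\rho}\rightarrow\ln N$. On the other hand, the marginal of
$\Psi^{u}$ on $R$ does not depend on $u$, and $T\circ\mathcal{M}_{1}$ is within
$O(r^{-1/2})$ of a constant channel in diamond norm. Hence
$I(U;B_{1}R)_{\sigma}\rightarrow0$. We can therefore fix $r$ so that
\begin{equation}
C(\mathcal{M}_{1})<\delta,\qquad
\frac{1}{2}\left[I(U;B_{1}R)_{\rho}-I(U;B_{1}R)_{\sigma}\right]>\frac{1}{\delta}.
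\label{eq:step-1}
\end{equation}

Now compose the isometric extension of $\mathcal{M}_{1}$ with an isometric
extension of Eve's simulating channel. This gives an isometry $Y$ from $A_{1}$
to $B_{1}E_{1}F$, with $\dim F\geq2$, whose marginal channels to $B_{1}$ and
$E_{1}$ are $\mathcal{M}_{1}$ and $T\circ\mathcal{M}_{1}$. Let $W_{x}$ run
through the Heisenberg--Weyl unitaries on $F$. Apply
Proposition~\ref{prop:mask} a second time, with a new mask of $(\dim F)^{2}$
letters and parameter $r_{2}$, to
\begin{equation}
Y_{x}=W_{x}Y,\qquad A=A_{1},\qquad B=B_{1},\qquad E=E_{1}F,\qquad
\mathcal{D}=\Tr_{F}.
\end{equation}
Call the resulting channel $\mathcal{M}$. It is transpose-antidegraded, so
$P(\mathcal{M})=0$. Every $\mathcal{W}_{B}^{x}$ equals $\mathcal{M}_{1}$, so
$C(\mathcal{L})=C(\mathcal{M}_{1})$, and $C(\mathcal{M})\leq\delta$ for large
$r_{2}$.

Let $\mathcal{E}$ be the $50\%$ erasure channel on $R$. It is
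self-complementary, so $P(\mathcal{E})=0$. Alice prepares
$\Psi_{RA_{1}}^{u}\otimes\pi_{A^{\prime}}$, sends $R$ through $\mathcal{E}$,
and sends the rest through $\mathcal{M}$. The state $\pi_{A^{\prime}}$ is the
uniform mixture of the states $\pi^{x}$. Under $V$, by \eqref{eq:hide}, the
joint states of $UR$ with Bob's and Eve's outputs are therefore
\begin{equation}
\rho_{UB_{1}R}\otimes\pi_{B^{\prime}}\qquad\text{and}\qquad
\sigma_{UE_{1}R}\otimes\pi_{F}\otimes\pi_{E^{\prime}},
\end{equation}
respectively, where $E_{1}$ takes the place of $B_{1}$ in $\sigma$. Each party
receives $R$ with probability $1/2$ and knows whether it has arrived. So as
$r_{2}\rightarrow\infty$, the difference of their informations converges to
\begin{equation}
\frac{1}{2}\left[I(U;B_{1}R)_{\rho}-I(U;E_{1}R)_{\sigma}\right]
+\frac{1}{2}\left[I(U;B_{1})_{\rho}-I(U;E_{1})_{\sigma}\right].
\end{equation}
The second bracket is zero, because transposition preserves entropy. By
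\eqref{eq:step-1}, we conclude that
$P(\mathcal{M}\otimes\mathcal{E})\geq1/\delta$ for large $r_{2}$. This
completes the proof of Theorem~\ref{thm:env}.

\section{Conclusion\label{sec:concl}}

A mirror image of Bob's state serves Eve as well as a copy when the channel is
used alone. Next to a suitable public channel, it can reduce the private rate
below $\ln d$ by as little as $\ln\ln\ln d+1+o(1)$ nats, and no antidegraded
helper can make this loss smaller. Position-based masking transfers the same
rate to ordinary quantum channels of larger dimension. It also shows that a
channel with no private capacity and almost no classical capacity can be
activated to an arbitrarily large private rate.

Several questions remain. The copy channels used here have dimension
superpolynomial in $d$, and it would be useful to know the best rate for a
helper of given size. The masks are also large, so I have not shown that the
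upper bound of Theorem~\ref{thm:main} is attained by ordinary channels of
output dimension $d$. Finally, that bound concerns transpose-antidegraded
channels. I do not know whether some other channel with zero private capacity
and a $d$-dimensional receiver can exceed it with an antidegraded helper.

\appendix

\section{Proof of Lemma~\ref{lem:spectrum}\label{app:spectrum}}

The case $m=0$ of \eqref{eq:anti} is immediate, so let $m,l\geq1$ and put
$w=m+l+d-1$. We diagonalize $\omega$. Regard $\Sym^{m}$ and $\Sym^{l}$ as
sectors of two bosonic Fock spaces, with annihilation operators
$a_{1},\ldots,a_{d}$ and $b_{1},\ldots,b_{d}$, and let $K=\sum_{i}a_{i}b_{i}$.
For $u,v\in\mathbb{C}^{d}$,
\begin{equation}
K\,|u\rangle^{\otimes m}|v\rangle^{\otimes l}=\sqrt{ml}\,\langle\bar{v}|u\rangle\,
|u\rangle^{\otimes(m-1)}|v\rangle^{\otimes(l-1)}.\label{eq:K}
\end{equation}

The first step is the following identity, which is a form of Chiribella's
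relation between estimation and cloning \cite{C11} (see also \cite{H13}):
\begin{equation}
\omega=\lambda_{0}\sum_{s\geq0}\frac{(K^{\dag})^{s}K^{s}}{(s!)^{2}},\qquad
\lambda_{0}=\frac{1}{d_{m+l}\binom{m+l}{m}}=\frac{m!\,l!\,(d-1)!}{w!}.
\label{eq:wick}
\end{equation}
To verify it, take the matrix element of $\omega$ between
$\langle u|^{\otimes m}\langle v|^{\otimes l}$ and
$|u^{\prime}\rangle^{\otimes m}|v^{\prime}\rangle^{\otimes l}$. It equals
\begin{equation}
\langle\bar{u}^{\prime}|^{\otimes m}\langle v|^{\otimes l}
\left(\int\psi^{\otimes(m+l)}d\psi\right)
|\bar{u}\rangle^{\otimes m}|v^{\prime}\rangle^{\otimes l}.
\end{equation}
The integral is $1/d_{m+l}$ times the average of all permutations of the $m+l$
factors. A fraction $\binom{m}{s}\binom{l}{s}/\binom{m+l}{m}$ of these move
exactly $s$ factors from the first group to the second. So the matrix element
is
\begin{equation}
\lambda_{0}\sum_{s}\binom{m}{s}\binom{l}{s}\langle u|u^{\prime}\rangle^{m-s}
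\langle v|v^{\prime}\rangle^{l-s}\langle v|\bar{u}\rangle^{s}
\langle\bar{u}^{\prime}|v^{\prime}\rangle^{s}.
\end{equation}
By \eqref{eq:K}, the right-hand side of \eqref{eq:wick} has the same matrix
element. Such product vectors span $\Sym^{m}\otimes\Sym^{l}$, which proves
\eqref{eq:wick}.

For $0\leq j\leq\min\{m,l\}$, let $\mathcal{K}_{j}$ consist of the vectors
$(K^{\dag})^{j}|\xi\rangle$ with $|\xi\rangle\in\Sym^{m-j}\otimes\Sym^{l-j}$ and
$K|\xi\rangle=0$. Each sector is the sum of the kernel of $K$ and the range of
$K^{\dag}$, so by induction the subspaces $\mathcal{K}_{j}$ span
$\Sym^{m}\otimes\Sym^{l}$. The commutator $[K,K^{\dag}]$ is the total particle
number plus $d$. For $|\xi\rangle$ as above and $i\geq1$, it follows that
\begin{equation}
K(K^{\dag})^{i}|\xi\rangle=i(w-2j+i)(K^{\dag})^{i-1}|\xi\rangle.
\end{equation}
Hence $(K^{\dag})^{s}K^{s}$ acts on $\mathcal{K}_{j}$ as the scalar
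$(s!)^{2}\binom{j}{s}\binom{w-j}{s}$. In particular, $K^{\dag}K$ acts as
$j(w-j)$. These values are distinct because $j<w/2$, so the subspaces are
mutually orthogonal. By \eqref{eq:wick} and Vandermonde's identity, $\omega$
acts on $\mathcal{K}_{j}$ as
\begin{equation}
\lambda_{j}=\lambda_{0}\binom{w}{j}.
\end{equation}
Let $J$ be the outcome of measuring $j$ in the state $\omega$. Then
$H(RS)_{\omega}=-\mathbb{E}\ln\lambda_{J}$. Applying \eqref{eq:K} with
$u=\bar{\psi}$ and $v=\psi$ gives
\begin{equation}
\mathbb{E}[J(w-J)]=\Tr\{K^{\dag}K\omega\}=ml.\label{eq:EJ}
\end{equation}

If $l=1$, then $w=d+m$, $\lambda_{0}=1/(d_{m}(d+m))$, and
$\lambda_{1}=1/d_{m}$. By \eqref{eq:EJ}, $\Pr\{J=0\}=(d-1)/(d+m-1)$. Since
$H(R)_{\omega}=\ln d_{m}$, we obtain \eqref{eq:anti}.

Now let $1\leq m,l\leq d$. Both marginals of $\omega$ are maximally mixed, and
\begin{equation}
d_{m}d_{l}\lambda_{0}=\prod_{i=0}^{m-1}\frac{d+i}{d+l+i}\leq1.
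\end{equation}
The function $\phi(s)=s\ln(ew/s)$ is concave and increasing on $[0,w]$, and
$\ln\binom{w}{j}\leq\phi(j)$. Since $w-J\geq d$, \eqref{eq:EJ} gives
$\mathbb{E}J\leq ml/d\leq w$. Therefore
\begin{equation}
I(R;S)_{\omega}=\mathbb{E}\ln(d_{m}d_{l}\lambda_{J})\leq\mathbb{E}\,\phi(J)
\leq\phi(ml/d).
\end{equation}
As $w\leq3d$, this proves \eqref{eq:MI}.

\end{document}
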